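\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bk}{\bar k}
\newcommand{\eps}{\varepsilon}

\title{Computational Thresholds for\\ Inhomogeneous Submatrix Detection}
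\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the efficient detection of $m$ known $k\times k$ templates planted in an $n\times n$ Gaussian matrix, where $mk=o(n)$ and each template occupies random rows and columns in increasing order. To every template family, with no restriction on signs or spikiness, we attach an explicit norm $\Lambda$. A linear-time test that ignores the templates succeeds when $\Lambda=\omega(\sqrt{\log n})$. Assuming the partite hypergraphic planted clique conjecture for circuits, we prove a converse: if $\Lambda\le n^{-\eps}$, then for all but a $1/n$ fraction of the orderings of the rows and columns of the templates, no efficient test beats random guessing, even if it is tailored to the ordered templates. For nonnegative non-spiky templates the converse holds for every ordering. Both bounds extend to bounded nonnegative templates in exponential families, including variance shifts. We also quantify the effect of order. For one non-spiky template with random signs on $b\times b$ tiles, the computational threshold for the energy is $\min\{k^2,\,n,\,n^2/(k\min\{b^2,k\})\}$, up to subpolynomial factors and under the same conjecture. The main tool is a hierarchical code that turns a planted hyperclique into an exactly uniform increasing map.
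\end{abstract}

\section{Introduction}

This paper determines, for a wide class of templates, how strong an inhomogeneous planted submatrix must be for a polynomial-time test to detect it. The observation is an $n\times n$ matrix, which under the null hypothesis is pure Gaussian noise. Under the alternative, $m$ known $k\times k$ templates are added to it on disjoint random blocks. The rows and columns of a block need not be consecutive, but they keep their order: the $u$th row of a template goes to the $u$th smallest row of its block.

For constant templates the problem is well understood. The statistical limits were found in \cite{BI13} and refined in \cite{KC26,GM26}. Ma and Wu \cite{MW15} proved by reduction from planted clique that there is a statistical--computational gap. Their result was extended to other noise distributions in \cite{HWX15,BBH18,BBH19}, and low-degree evidence for a gap with several blocks was given in \cite{DHB24}. For planted subgraphs of general shape, polynomial tests are studied in \cite{YZZ24,EH25}, and low-degree bounds in exponential families are given in \cite{CPR26}. The planted entries in these models share one distribution, and the order of the indices plays no role.

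The closest work is that of Oren-Loberman, Jerbi, Bendory and Huleihel \cite{OJBH26}, who introduced the template model. They analyzed global and scan tests and proved information-theoretic lower bounds. Their scan takes exponential time for non-consecutive placements, and they asked for evidence that a computational gap exists, for example from low-degree polynomials. They also asked what happens in exponential families and without knowledge of the templates. To our knowledge, no computational lower bound was known for inhomogeneous templates in this model. Two features make one difficult to prove. A signed template has no reason to resemble a clique. Moreover, the model is not invariant under permutations: the position of the $u$th planted row is a random walk in $u$, and a test may exploit this.

We give an average-case reduction that accepts arbitrary templates, and we match it with simple tests. Throughout, $mk=o(n)$, and the lower bounds assume the partite hypergraphic planted clique conjecture of \cite{BB20}, in its form for circuits. The threshold is given by a norm $\Lambda$, the maximum of six elementary quantities. Detection takes linear time when $\Lambda=\omega(\sqrt{\log n})$. When $\Lambda\le n^{-\eps}$, it is hard for almost every ordering of the templates, and for every ordering if the templates are nonnegative and non-spiky. Thus, for a typical ordering, knowing the templates improves the computational threshold by at most a subpolynomial factor. The same bounds hold for bounded nonnegative templates in exponential families. Special orderings can be polynomially easier, and for a single non-spiky template with random signs on tiles we find the threshold as a function of the tile size. We do not obtain the threshold for every ordering of every template.

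The outer layer of the reduction is known. Bits are converted to Gaussians as in \cite{MW15,BBH18}, a linear contraction is applied, and noise is added to restore the identity covariance, as in the dense Bernoulli rotations of \cite{BB20}. The new ingredient is the linear map. We encode a uniformly random increasing map so that each of its values depends on boundedly many clique vertices, while the associated matrices have small norm at every scale (Proposition~\ref{prop:code}).

\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The all-ones vector is $\one$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. For an injection $\sigma$, the matrix $P_\sigma$ is defined by $P_\sigma e_u=e_{\sigma(u)}$. For matrices $C_1,\dots,C_g$ of the same size,
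\[
\s{v}(C_1,\dots,C_g)\triangleq\Big\|\sum_aC_aC_a^\top\Big\|^{1/2}\vee\Big\|\sum_aC_a^\top C_a\Big\|^{1/2}
\]
is the larger of the operator norms of their horizontal and vertical concatenations. Limits are taken as $n\to\infty$, and $n$ is assumed large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Constants $c,C>0$ may depend on fixed parameters such as $\eps$, but not on $n$.

\section{Problem Formulation}

\paragraph{Templates and placements.} Let $\calM=(M_1,\dots,M_m)$ be a family of real $k\times k$ matrices, with $mk=o(n)$. A \emph{placement} consists of increasing maps $s_\ell,t_\ell:[k]\to[n]$, $\ell\in[m]$, for which the blocks $s_\ell([k])\times t_\ell([k])$ are pairwise disjoint. Different blocks may share rows or columns. We draw a placement uniformly and set
\[
\s{S}\triangleq\sum_{\ell=1}^mP_{s_\ell}M_\ell P_{t_\ell}^\top .
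\]
This is the non-consecutive model of \cite{OJBH26}. An \emph{ordering} $\pi$ permutes the rows and the columns of each template, and $\calM^\pi$ denotes the resulting family. There are $(k!)^{2m}$ orderings.

\paragraph{Observation models.} In the \emph{mean-shift model} we test
\[
\calH_0:\ \s{X}=\s{Z}\qquad\text{vs.}\qquad\calH_1:\ \s{X}=\s{S}+\s{Z},
\]
where $\s{Z}$ has independent $\calN(0,1)$ entries.

In the \emph{exponential-family model} we fix a family $\mathrm{d}\calP_\theta=e^{\theta F-\psi(\theta)}\,\mathrm{d}\calP_0$ on $\R$ and a number $\theta_0>0$. We assume that $F$ has mean zero and positive variance under $\calP_0$, and that $\psi$ is finite in a neighborhood of $[0,\theta_0]$. The templates have entries in $[0,\theta_0]$. The entries of $\s{X}$ are i.i.d.\ $\calP_0$ under $\calH_0$. Under $\calH_1$ they are independent given $\s{S}$, with $\s{X}_{ij}\sim\calP_{\s{S}_{ij}}$.

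The \emph{variance-shift model} of \cite{OJBH26} has planted entries $\calN(0,1+\Sigma_{uv})$ with $0\le\Sigma_{uv}<1$. It is the case $F(y)=(y^2-1)/2$, with natural parameters $\Sigma_{uv}/(1+\Sigma_{uv})\in[\Sigma_{uv}/2,\Sigma_{uv}]$.

\paragraph{Goal.} The risk of a test is $\s{R}(\calA)\triangleq\P_{\calH_0}(\calA=1)+\P_{\calH_1}(\calA=0)$. A test is \emph{efficient} if it is computed by a Boolean circuit of size $n^{O(1)}$ from the entries of $\s{X}$, clipped and rounded to $n^{O(1)}$ bits. The circuit may depend on the ordered templates in any way. By averaging, this includes randomized polynomial-time tests. A sequence of problems is \emph{hard} if every efficient test has risk at least $1-o(1)$.

\paragraph{Hardness assumption.} In the problem $\s{HPC}_r(\kappa,q)$ one observes an $r$-uniform hypergraph on $[\kappa]\times[q]$. Under the null hypothesis, the hyperedges are present independently with probability $1/2$. Under the alternative, a uniform vertex is chosen in each part $\{h\}\times[q]$, and all hyperedges among the $\kappa$ chosen vertices are added.

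\begin{conjecture}[Partite hypergraphic planted clique]\label{conj}
For all fixed $r\ge2$ and $\gamma>0$, and all $\kappa\le q^{1-\gamma}$, circuits of size $q^{O(1)}$ have risk at least $1-o(1)$ on $\s{HPC}_r(\kappa,q)$ as $q\to\infty$.
\end{conjecture}

This is a form of the partite assumption in \cite[Conjecture~2.3]{BB20}. We need it only for cliques polynomially smaller than the square root of the number of vertices. We state it for circuits because the templates need not be computable. It is not known to follow from the planted clique conjecture for graphs; see \cite{LZ20}.

\section{Main Results}

For a matrix $W$ of any size, define
\begin{equation}\label{eq:Lambda}
\Lambda(W)\triangleq\max_{V\in\{W,W^\top\}}\max\left\{\frac{|\one^\top V\one|}{n},\ \frac{\|V\one\|}{n^{3/4}},\ \frac{\|V\one\|_\infty}{n^{1/2}},\ \frac{\|V\|_F}{n^{1/2}},\ \frac{\max_u\|V^\top e_u\|}{n^{1/4}},\ \|V\|_\infty\right\}.
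\end{equation}
Let $\Lambda(\calM)$ be the value of $\Lambda$ at the block-diagonal matrix $M_1\oplus\dots\oplus M_m$. It does not depend on the ordering. If $W$ is nonnegative, then the second, fourth and fifth terms are each at most the geometric mean of two of the other three. Hence
\begin{equation}\label{eq:nonneg}
\Lambda(W)=\frac{\one^\top W\one}{n}\vee\frac{\|W\one\|_\infty\vee\|W^\top\one\|_\infty}{\sqrt n}\vee\|W\|_\infty\qquad\text{for }W\ge0 .
\end{equation}

\subsection{Upper bounds}

\paragraph{Projection test.} Consider the $n+2$ orthogonal projections $I$, $\one\one^\top/n$ and $e_ie_i^\top$, $i\in[n]$. For two such projections $\Pi,\Pi'$, put $D=\operatorname{rank}\Pi\cdot\operatorname{rank}\Pi'$. The test $\calA_{\s{proj}}$ rejects $\calH_0$ if
\begin{equation}\label{eq:proj}
\max_{\Pi,\Pi'}\frac{\|\Pi\s{X}\Pi'\|_F^2-D}{\sqrt D}\ge10\log n .
\end{equation}
It takes $O(n^2)$ arithmetic operations and does not use $k$, $m$ or the templates.

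\begin{theorem}[Mean-shift upper bound]\label{thm:upper}
In the mean-shift model, if $\Lambda(\calM)=\omega(\sqrt{\log n})$, then $\s{R}(\calA_{\s{proj}})=o(1)$.
\end{theorem}

\paragraph{Marginal test.} In the exponential-family model, form the matrix $(F(\s{X}_{ij}))$. The test $\calA_{\s{marg}}$ rejects if its total sum exceeds $C_Fn\sqrt{\log n}$, or if a row or column sum exceeds $C_F\sqrt{n\log n}$. Here $C_F$ is a large constant depending on the family.

\begin{theorem}[Exponential-family upper bound]\label{thm:upperexp}
In the exponential-family model, if $\Lambda(\calM)=\omega(\sqrt{\log n})$, then $\s{R}(\calA_{\s{marg}})=o(1)$.
\end{theorem}

\subsection{Lower bounds}

The next theorem is our main result.

\begin{theorem}[Mean-shift lower bounds]\label{thm:lower}
Assume Conjecture~\ref{conj}, fix $\eps\in(0,1]$, and let $\calM=\calM_n$ be any sequence of template families with $mk=o(n)$.
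\begin{enumerate}
\item If $\Lambda(\calM)\le n^{-\eps}$, then there is a set $\mathcal{G}_n$ containing at least a $1-1/n$ fraction of all orderings such that, for every choice of $\pi_n\in\mathcal{G}_n$, the mean-shift problem with templates $\calM^{\pi_n}$ is hard.
\item If
\begin{equation}\label{eq:envelope}
\frac{k^2}{n}\sum_{\ell=1}^m\|M_\ell\|_\infty\ \vee\ \max_{\ell}\|M_\ell\|_\infty\le n^{-\eps},
\end{equation}
then the mean-shift problem is hard for every ordering.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exponential-family lower bounds]\label{thm:lowerexp}
Under the same assumptions, both parts of Theorem~\ref{thm:lower} hold in the exponential-family model, and in particular in the variance-shift model.
\end{theorem}

The set $\mathcal{G}_n$ does not depend on the test, and the test is told the ordering. The range between $n^{-\eps}$ and $\sqrt{\log n}$ is not covered. In particular, the lower bounds do not apply to templates with entries of constant size.

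\begin{rmk}[Unknown templates]
Consider a class of template families that is closed under reordering, such as one defined by energy, rank or sparsity. If $\Lambda=\omega(\sqrt{\log n})$ throughout the class, then the single test $\calA_{\s{proj}}$ detects all its members. If some member has $\Lambda\le n^{-\eps}$, then under Conjecture~\ref{conj} some member is hard even when it is known. So the worst-case computational thresholds for known and unknown templates agree up to subpolynomial factors.
\end{rmk}

\begin{rmk}[Exceptional orderings exist]
Let $m=1$, let $k$ be even, and let $M=\lambda aa^\top$ with $a=(1,\dots,1,-1,\dots,-1)$ balanced. For $k\ge\sqrt n$ we have $\Lambda=\lambda k/\sqrt n$. In the sorted order, however, the signed sum of the four quadrants of $\s{X}$ has mean $(1-o(1))\lambda k^2$ with probability $1-o(1)$ over the placement, and standard deviation $n$. It succeeds once $\lambda k^2/n\to\infty$.
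\end{rmk}

We now describe the idea of the proof. A uniform $k$-subset of $[n]$ can be drawn from coarse to fine, by deciding at each node of a tree of intervals how many points go to each child. We prepare $q$ candidate decisions for each node, and let a hidden clique vertex select one of them. The rank of a position in the subset then depends only on the vertices along its path. The planted signal is therefore a linear function of the clique tensor, and it remains to bound the norm of that linear map. Nodes have about $q^2$ children, so there are about $\sqrt L$ digit strings below a node of length $L$. This matches the diffusive uncertainty of a rank inside the node, and it keeps the candidates from colliding.

\subsection{Smooth-signal regime}

A template is \emph{non-spiky} if $k^2\|M\|_\infty^2\le C_0\|M\|_F^2$ for a fixed constant $C_0$. Together with boundedness, this is the smooth-signal regime of \cite{OJBH26}. There the results can be expressed through the energy.

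\begin{corollary}\label{cor:smooth}
Suppose that all templates are non-spiky and that $\|M_\ell\|_F^2=\Theta(\calE)$ uniformly in $\ell$. In each of the first three rows of Table~\ref{tab}, an efficient test has vanishing risk in the mean-shift model if $\calE=\omega(\calE^\star\log n)$. Under Conjecture~\ref{conj}, the problem is hard for the indicated orderings if $\calE\le n^{-\eps}\calE^\star$. The first row also holds in the exponential-family model.
\end{corollary}

\begin{table}[t]\centering\small
\begin{tabular}{lll}
\toprule
Non-spiky templates & Threshold $\calE^\star$ & Hardness holds for\\
\midrule
Nonnegative & $k^2\wedge\dfrac{n^2}{m^2k^2}$ & every ordering\\[1em]
Zero row and column sums & $k^2\wedge\dfrac nm$ & almost every ordering\\[1em]
Constant rows, zero column sums & $k^2\wedge\dfrac nm\wedge\dfrac{n^{3/2}}{mk}$ & almost every ordering\\[1em]
Signs on $b\times b$ tiles, $m=1$ & $k^2\wedge n\wedge\dfrac{n^2}{k(b^2\wedge k)}$ & almost every sign pattern\\
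\bottomrule
\end{tabular}
\caption{Computational energy thresholds up to subpolynomial factors, under Conjecture~\ref{conj}.}\label{tab}
\end{table}

The scan tests of \cite[Theorems~1 and~2]{OJBH26} succeed in the mean-shift and variance-shift models when $\calE=\omega(k\log n)$. So there is a statistical--computational gap whenever $\calE^\star$ exceeds $k$ by a polynomial factor. For one nonnegative template this gives a gap up to $k=n^{2/3}$. In the second row it gives a gap as long as $k\ge n^{\eps}$ and $mk\le n^{1-\eps}$.

\begin{rmk}
The rate $n^2/(m^2k^2)$ stated for the sum test in \cite[Corollary~5]{OJBH26} needs an assumption that prevents cancellation, such as nonnegativity. Under Conjecture~\ref{conj}, the second row of Table~\ref{tab} shows that no efficient test attains this rate for all signed smooth templates when $mk^2\ge n^{1+\eps}$.
\end{rmk}

Our last result keeps the order fixed and varies the correlation length of the signs.

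\begin{theorem}[Tiled templates]\label{thm:tiles}
Let $m=1$ and $k=o(n)$, and let $H$ be any nonnegative non-spiky template, with energy $\calE=\|H\|_F^2$. Let $b$ divide $k$, cut $H$ into contiguous $b\times b$ tiles, and obtain $M$ by multiplying each tile by a sign. Put
\[
\calE^\star_b\triangleq k^2\wedge n\wedge\frac{n^2}{k(b^2\wedge k)} .
\]
The following statements hold in the mean-shift model.
\begin{enumerate}
\item If $\calE=\omega(\calE_b^\star\log^2n)$, then for all but an $o(1)$ fraction of the sign patterns, an efficient test has risk $o(1)$.
\item Assume Conjecture~\ref{conj} and fix $\eps\in(0,1]$. If $\calE\le n^{-\eps}\calE^\star_b$, then the problem is hard for all but a $1/n$ fraction of the sign patterns.
\end{enumerate}
\end{theorem}

Thus, for $k\ge\sqrt n$, the tile structure begins to help an efficient test at $b=\sqrt{n/k}$. At $b=\sqrt k$ the template is already as easy to detect as a constant one.

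\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

A \emph{labeled placement} is defined like a placement, with arbitrary injections $\sigma_\ell,\tau_\ell$ instead of increasing maps. In a uniform labeled placement, the blocks form a uniform placement. The relative orders of the values of the injections form a uniform ordering $\pi$, independent of the blocks. Given $\pi$, the matrix $\sum_\ell P_{\sigma_\ell}M_\ell P_{\tau_\ell}^\top$ is the signal of the model with templates $\calM^\pi$.

\begin{lemma}\label{lem:share}
With probability $1-o(1)$, $\Lambda(\s{S})\ge\Lambda(\calM)/2$. Moreover, w.o.p.\ no row or column is used by more than $\log n$ blocks, and on this event $\Lambda(\s{S})\le\Lambda(\calM)\log n$ for every ordering.
\end{lemma}

\begin{proof}
Take a uniform labeled placement and condition on all values except $\sigma_\ell(u)$. This value is uniform on a set that contains all unused rows, of which there are at least $n-mk\ge n/2$. Hence it equals a given row with conditional probability at most $2/n$. The probability that some row or column is used at least $t$ times is therefore at most $2n\binom{mk}{t}(2/n)^t\le2n/t!$. This is $n^{-\omega(1)}$ for $t=\lceil\log n\rceil$.

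Since the blocks are disjoint, the first, fourth and sixth terms of \eqref{eq:Lambda} are the same for $\s{S}$ as for $\calM$. If each row and column is used at most $w$ times, the other terms grow by a factor of at most $w$. This proves the upper bound.

The row $\sigma_\ell(u)$ is shared with another block with probability at most $\eta=2mk/n=o(1)$. The same holds for the $u$th smallest row of block $\ell$. Indeed, a uniform permutation of all $n$ rows preserves the law of the labeled placement and the sharing, and it makes the ranks within a block uniform. Consequently, the template row with the largest absolute sum is unshared with probability at least $1-\eta$. By Markov's inequality, unshared rows carry at least half of $\sum_\ell\|M_\ell\one\|^2$ with probability at least $1-2\eta$. Sharing cannot decrease the largest row norm. The same arguments apply to columns, and the lower bound follows.
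\end{proof}

Under $\calH_0$, $\|\Pi\s{X}\Pi'\|_F^2$ is $\chi^2_D$, and $\P(\chi^2_D-D\ge2\sqrt{Dx}+2x)\le e^{-x}$ by \cite{LM00}. With $x=3\log n$, a union bound shows that the Type~I error is at most $(n+2)^2n^{-3}$.

Comparing with \eqref{eq:Lambda} gives $\Lambda(\s{S})=\max_{\Pi,\Pi'}\|\Pi\s{S}\Pi'\|_F/D^{1/4}$. Condition on $\s{S}$ and take a maximizing pair. Its statistic in \eqref{eq:proj} has mean $\Lambda(\s{S})^2$ and variance at most $2+4\Lambda(\s{S})^2$. Lemma~\ref{lem:share} and Chebyshev's inequality show that the Type~II error vanishes. \qed

\subsection{Proof of Theorem~\ref{thm:upperexp}}

The variable $F$ is centered and subexponential under $\calP_0$. By Bernstein's inequality, each of the $2n+1$ sums exceeds its threshold with probability at most $n^{-2}$ when $C_F$ is large.

For $\theta\in[0,\theta_0]$ we have $\E_\theta F=\psi'(\theta)\ge c\theta$ and $\Var_\theta F\le C$. The entries are bounded and nonnegative. So \eqref{eq:nonneg} shows that, for every placement, the total sum of $\s{S}$ is $\omega(n\sqrt{\log n})$ or one of its row or column sums is $\omega(\sqrt{n\log n})$. Chebyshev's inequality for the corresponding sum completes the proof. \qed

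\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an integer $J\ge2$ and put
\[
q\triangleq\lceil n^{1/(2J)}\rceil,\qquad K\triangleq\lfloor q^{1-1/J}\rfloor,\qquad\Omega\triangleq[K]\times[q].
\]
Note that $(q/K)^J\le Cq$, and that every power of $\log n$ is $o(q)$. A \emph{key} is a tuple $z=(z_1,\dots,z_J)$ of maps $z_a:[K]\to[q]$. Let $\xi_a\in\{0,1\}^\Omega$ be the indicator of the graph of $z_a$, and let $\xi_z\triangleq\xi_1\otimes\dots\otimes\xi_J$.

\subsubsection{A code for increasing maps}

\begin{proposition}\label{prop:code}
Let $1\le\bk\le n/4$, $\rho\triangleq\bk/n$ and $\beta(b)\triangleq1+\sqrt\rho\,(b\wedge\sqrt{\bk})$. There are random nonnegative matrices $A_1,\dots,A_{\bk}\in\R^{[n]\times\Omega^J}$ with the following properties, where $A_U\triangleq\sum_{u\in U}A_u$.
\begin{enumerate}
\item For every key $z$ there is an increasing map $s_z:[\bk]\to[n]$ with $A_u\xi_z=e_{s_z(u)}$ for all $u$. For each fixed $z$, the map $s_z$ is uniformly distributed.
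\item W.o.p., for every $b$ and every partition of $[\bk]$ into intervals $U_1,\dots,U_g$ of size at most $b$,
\[
\max_a\|A_{U_a}\|\le q^7\beta(b),\qquad\s{v}(A_{U_1},\dots,A_{U_g})\le q^7\sqrt{\beta(b)\beta(\bk)} .
\]
\end{enumerate}
\end{proposition}

The construction combines recursive splitting, as in the dyadic scheme of \cite{KMT75}, with a Whitney-type refinement near the ends of each interval. The refinement is needed because the rank of a position close to an end is almost determined, so such a position must read fewer digits.

We use two facts about a uniform $\bk$-subset $S$ of $[n]$. By Hoeffding's comparison with the binomial law \cite{Hoe63}, for any fixed set $V$,
\begin{equation}\label{eq:chernoff}
\P\big(|S\cap V|\ge2\rho|V|+t\big)\le2^{-t}.
\end{equation}
Also, an integer-valued log-concave variable $Y$, such as a hypergeometric one, satisfies \cite[Theorem~1.1]{BMM22}
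\begin{equation}\label{eq:anti}
\max_y\P(Y=y)\le\frac{C}{\sqrt{1+\Var Y}} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
\emph{The tree.} The nodes are intervals. The root is $[n]$ and has depth one, and the leaves are singletons. To split a node $I$ with $|I|\ge2$, cut it into at most $2q^2$ intervals of size at most $1\vee|I|/q^2$. Then cut also after the first $2^t$ points and before the last $2^t$ points, for all $t\ge0$. This gives at most $3q^2$ children. A child $I'$ that is not a leaf satisfies $|I'|\le|I|/q^2$, and $I$ has at least $|I'|$ points on each side of $I'$.

For a position $i\in[n]$, let $I_1\supset\dots\supset I_j$ be its non-leaf ancestors, and write $j=j(i)$. Then
\begin{equation}\label{eq:size}
|I_a|\ge2q^{2(j-a)},\qquad1\le a\le j .
\end{equation}
In particular, $j\le J$. Give each non-leaf node a color $h(I)\in[K]$ so that, among the children of any node, each color occurs at most $4q^2/K$ times.

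\medskip\noindent\emph{The labels.} For each non-leaf node $I$ of depth $a$ and each $x\in[q]^a$, draw an independent uniform linear order on $I$, called the seed $(I,x)$. For a node $I$ of depth $a$ and a string $x\in[q]^{a-1}$, we define a count $\nu(I,x)$ and an offset $o(I,x)$ recursively. At the root they are $\bk$ and $0$. Given a non-leaf node $I$ of depth $a$ and $x\in[q]^a$, mark the first $\nu(I,x_{<a})$ points of $I$ in the seed $(I,x)$. For a child $I'$, let $\nu(I',x)$ be the number of marked points in $I'$. Let $o(I',x)$ be $o(I,x_{<a})$ plus the number of marked points to the left of $I'$. Finally, for $x\in[q]^{j(i)}$, set $\lab(i,x)=o(\{i\},x)+1$ if $\nu(\{i\},x)=1$, and $\lab(i,x)=0$ otherwise.

Suppose that each non-leaf node is assigned a digit in $[q]$, and that each position reads the string of digits of its ancestors. Then exactly $\bk$ positions have nonzero labels, and their labels are their ranks. Each node uses one seed and splits its count as a uniform subset would. So for every fixed assignment, these positions form a uniform $\bk$-subset of $[n]$.

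Define a $0$--$1$ matrix $A_u^{(j)}$ with rows indexed by $[n]$ and columns by $\Omega^j$. Its entry in row $i$ and column $(h_a,x_a)_{a\le j}$ is one exactly when $j(i)=j$, the ancestors of $i$ have colors $h_1,\dots,h_j$, and $\lab(i,x)=u$. With $\one\in\R^\Omega$, put
\begin{equation}\label{eq:A}
A_u\triangleq\sum_{j=1}^JA_u^{(j)}\otimes(\one^\top/K)^{\otimes(J-j)} .
\end{equation}
A key $z$ assigns the digit $z_a(h(I))$ to each node $I$ of depth $a$. Since $\one^\top\xi_a=K$, the vector $A_u\xi_z$ is the indicator of the position with label $u$ under this assignment. This proves the first property.

For the second, we show that w.o.p., for all $j$ and all intervals $U\subset[\bk]$,
\begin{equation}\label{eq:sums}
\text{every row sum and column sum of $A_U^{(j)}$ is at most $q^6\beta(|U|)$.}
\end{equation}
There are polynomially many such sums, so it suffices to treat one. Write $b=|U|$.

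\medskip\noindent\emph{Row sums.} Fix $i$ and let $j=j(i)$. We must count the strings $x\in[q]^j$ with $\lab(i,x)\in U$. Call a pair $(I,x)$ \emph{regular} if $\nu(I,x)\le2\rho|I|+\log^2n$. By \eqref{eq:chernoff}, w.o.p.\ all pairs are regular.

Fix $a\le j$ and a string $x$. Condition on seeds that determine the count $\nu$ and the offset of $(I_a,x_{<a})$, but do not include the seeds $(I_{a'},x_{\le a'})$ with $a'\ge a$. We claim that if this pair is regular, then the conditional probability $p_a$ of $\lab(i,x)\in U$ satisfies
\begin{equation}\label{eq:hit}
q^{j-a+1}p_a\le Cq^2\beta(b)\log^2n .
\end{equation}
This is trivial if $a=j$ or $\nu=0$. Otherwise let $L=|I_a|$ and $D=|I_{a+1}|$. By \eqref{eq:size}, $q^{j-a+1}\le q^2\sqrt D$ and $L\ge2q^2$. Regularity then gives $\nu\le3L/4$.

The label is distributed as it would be for a uniform $\nu$-subset of $I_a$. So it is nonzero with probability $\nu/L$, and in that case it is a fixed shift of a hypergeometric variable $Y$. Let $d_1,d_2\ge D$ be the numbers of points of $I_a$ on the two sides of $i$. Then
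\[
\Var Y=(\nu-1)\frac{d_1d_2}{(L-1)^2}\cdot\frac{L-\nu}{L-2}\ge\frac{(\nu-1)D}{8L},
\]
and hence $1+\Var Y\ge\nu D/(8L)$. By \eqref{eq:anti},
\[
q^{j-a+1}p_a\le q^2\sqrt D\cdot\frac\nu L\min\Big\{1,\ Cb\sqrt{\frac{L}{\nu D}}\Big\}\le Cq^2\min\Big\{\frac{\nu}{\sqrt L},\ b\sqrt{\frac\nu L}\Big\}.
\]
If $2\rho L\le\log^2n$, the last minimum is at most $2\log^2n$. Otherwise $\nu\le4\rho L$, and the minimum is at most $\min\{4\rho\sqrt n,\,2b\sqrt\rho\}\le4\beta(b)$, because $\rho\sqrt n=\sqrt{\rho\bk}$. This proves \eqref{eq:hit}.

Let $R$ count the strings $x$ with $\lab(i,x)\in U$ for which all pairs $(I_a,x_{<a})$ are regular. Put $p=\lceil\log^2n\rceil$. Fix fewer than $p$ strings, and condition on all seeds used to compute their labels at $i$. For any other string $x$, let $a$ be the least index for which $x_{\le a}$ is not a prefix of a fixed string. Then \eqref{eq:hit} applies with this $a$, and at most $pq^{j-a+1}$ strings give the same $a$. So the conditional expectation of $R$ is at most $Cpq^2\beta(b)\log^2n$. Expanding $R^p$ as a sum over $p$-tuples of strings and using this bound $p$ times, we get
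\[
\E R^p\le\big(Cpq^2\beta(b)\log^2n\big)^p .
\]
By Markov's inequality, $R\le q^3\beta(b)$ w.o.p. This bounds the row sums.

\medskip\noindent\emph{Column sums.} Fix a column $(h_a,x_a)_{a\le j}$. Let $\calC$ be the set of positions $i$ with $j(i)=j$ whose ancestors have colors $h_1,\dots,h_j$. We first show that every interval $V\subset[n]$ satisfies
\begin{equation}\label{eq:cell}
|\calC\cap V|\le Cq^5\sqrt{|V|} .
\end{equation}
At each depth, at most two nodes of size greater than $|V|$ meet $V$. Hence $V$ is covered by at most $6Jq^2$ nodes of size at most $|V|$. Consider a non-leaf node among these, of depth $a$, that meets $\calC$. By \eqref{eq:size}, $q^{j-a}\le\sqrt{|V|}$. The node has at most $(4q^2/K)^{j-a}\le(4q/K)^Jq^{j-a}\le Cq\sqrt{|V|}$ descendants of depth $j$ with the prescribed colors along their paths. Each of them has at most $3q^2$ children. This gives \eqref{eq:cell}.

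Now assign the digit $x_a$ to all nodes of depth $a\le j$, and the digit $1$ to deeper nodes. Let $S$ be the resulting uniform $\bk$-subset. The column sum is the number of points of $S\cap\calC$ whose rank in $S$ lies in $U$. A fixed set of $t$ positions misses $S$ with probability at most $e^{-\rho t}$. So w.o.p.\ any $b$ consecutive points of $S$ lie in an interval of size at most $2b\rho^{-1}\log^2n$. By \eqref{eq:chernoff}, w.o.p.\ $|S\cap\calC\cap V|\le2\rho|\calC\cap V|+\log^2n$ for all intervals $V$. Together with \eqref{eq:cell}, this bounds the column sum by
\[
Cq^5\sqrt{\rho b}\,\log n+\log^2n\le q^6\beta(b),
\]
where we used $\sqrt b\le b\wedge\sqrt{\bk}$. This proves \eqref{eq:sums}.

\medskip\noindent\emph{Operator norms.} By \eqref{eq:sums} and Schur's test, $\|A^{(j)}_{U_a}\|\le q^6\beta(b)$. The matrices $\sum_aA^{(j)}_{U_a}A^{(j)\top}_{U_a}$ and $\sum_aA^{(j)\top}_{U_a}A^{(j)}_{U_a}$ are symmetric and nonnegative. Applying \eqref{eq:sums} once to $U_a$ and once to $[\bk]$ shows that their row sums are at most $q^{12}\beta(b)\beta(\bk)$. The row vector $(\one^\top/K)^{\otimes(J-j)}$ in \eqref{eq:A} has norm at most $(q/K)^{J/2}\le C\sqrt q$. The triangle inequality over $j$, for $\|\cdot\|$ and for $\s{v}$, gives the second property.
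\end{proof}

\subsubsection{The reduction}

Let $(A_u)$ and $(A'_v)$ be independent copies of the code. For $W\in\R^{\bk\times\bk}$, define
\[
T(W)\triangleq\sum_{u,v}W_{uv}\,A_u\otimes A'_v,\qquad\mu\triangleq\frac1{2\log n}.
\]
We identify $\R^n\otimes\R^n$ with the space of $n\times n$ matrices.

\begin{lemma}\label{lem:reduction}
Assume Conjecture~\ref{conj}. Let $W$ be a random matrix, independent of the codes, such that $\P(\|T(W)\|>\mu)=o(1)$. Let $s,t:[\bk]\to[n]$ be uniform increasing maps, and let $s,t,W,\s{Z}$ be independent. Then testing $\s{Z}$ against $P_sWP_t^\top+\s{Z}$ is hard.
\end{lemma}

\begin{proof}
Take an instance of $\s{HPC}_{2J}(2JK,q)$, and note that $2JK\le q^{1-1/(2J)}$. Divide the parts into $2J$ groups of $K$, and keep the hyperedges that have one vertex in each group. This gives an array of independent fair bits indexed by $\Omega^{2J}$. Under the alternative, the bits on the support of $\xi_z\otimes\xi_{z'}$ are set to one, for two hidden keys $z,z'$.

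Let $Q_1$ be the law $\calN(\mu,1)$ conditioned on $(-\infty,\log n]$. Its density is at most $e^{1/2}(1+o(1))$ times the standard normal density. Hence $Q_0\triangleq2\calN(0,1)-Q_1$ is a probability measure. Replace each bit $e$ by an independent sample from $Q_e$, and call the resulting vector $Y$. Under the null hypothesis, $Y$ is standard Gaussian. Under the alternative, given the keys, it is within total variation distance $n^{-\omega(1)}$ of $\calN(\mu\,\xi_z\otimes\xi_{z'},I)$.

Draw $W$ and the codes, and write $T=T(W)$. If $\|T\|>\mu$, output fresh noise. Otherwise output
\[
\s{X}=\mu^{-1}TY+(I-\mu^{-2}TT^\top)^{1/2}G,
\]
where $G$ is an independent standard Gaussian vector. Under the null hypothesis, $\s{X}$ is standard Gaussian. Under the alternative, given the keys, $W$ and the codes, it is within distance $n^{-\omega(1)}$ of a Gaussian with identity covariance and mean
\[
T(\xi_z\otimes\xi_{z'})=\sum_{u,v}W_{uv}\,e_{s_z(u)}\otimes e_{s'_{z'}(v)}=P_{s_z}WP_{s'_{z'}}^\top .
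\]
For fixed keys, $s_z$ and $s'_{z'}$ are uniform, independent, and independent of $W$. So the output is within total variation distance $o(1)$ of the required alternative.

It remains to check the model of computation. Draw in advance $W$, the codes, $G$, and one sample from each of $Q_0,Q_1$ for every bit. The output is then an affine function of polynomially many bits, and with probability $1-o(1)$ its coefficients are polynomially bounded. If a test reads $p$ binary places, round these coefficients to $p+n$ places. This changes the input of the test with probability $o(1)$, because the entries of $\s{X}$ are unlikely to lie that close to a rounding boundary. By averaging, the advance draws can be fixed. Thus an efficient test with risk at most $1-c$ for infinitely many $n$ gives circuits of size $q^{O(1)}$ with risk at most $1-c/2$ for infinitely many $q$. This contradicts the conjecture.
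\end{proof}

\subsubsection{The norm for a random ordering}

We use the Bernstein inequality for combinatorial matrix sums \cite[Corollary~10.3]{MJCFT14}. Let $(D_{uv})_{u,v\in[N]}$ be Hermitian $d\times d$ matrices with $\sum_{u,v}D_{uv}=0$ and $\|D_{uv}\|\le R$. Put $\sigma^2=N^{-1}\|\sum_{u,v}D_{uv}^2\|$. Then for a uniform permutation $\alpha$,
\begin{equation}\label{eq:bern}
\P\Big(\lambda_{\max}\Big(\sum_uD_{u\alpha(u)}\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{12\sigma^2+4\sqrt2Rt}\Big).
\end{equation}

\begin{lemma}\label{lem:norm}
Let $\bk=\lfloor n/4\rfloor$, and let $W\in\R^{\bk\times\bk}$ be fixed. If $\alpha,\alpha'$ are independent uniform permutations of $[\bk]$, independent of the codes, then w.o.p.
\[
\|T(P_\alpha WP_{\alpha'}^\top)\|\le Cq^{14}\Lambda(W)\log^4n .
\]
\end{lemma}

\begin{proof}
Condition on codes that satisfy the second property in Proposition~\ref{prop:code}. Taking $b=1$ and $b=\bk$ gives
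\[
\|A_u\|\le2q^7,\qquad\Big\|\sum_uA_u\Big\|\le\frac{2q^7\bk}{\sqrt n},\qquad\s{v}(A_1,\dots,A_{\bk})^2\le\frac{4q^{14}\bk}{\sqrt n},
\]
and likewise for $A'$. Put $\Gamma=Cq^7\log^2n$. We claim that for fixed matrices $C_1,\dots,C_{\bk}$ of polynomial size, w.o.p.
\begin{equation}\label{eq:oneside}
\Big\|\sum_uA_{\alpha(u)}\otimes C_u\Big\|\le\Gamma\Big(n^{-1/2}\Big\|\sum_uC_u\Big\|+n^{-1/4}\s{v}(C_1,\dots,C_{\bk})+\max_u\|C_u\|\Big).
\end{equation}
Let $\bar C$ be the average of the $C_u$. Its contribution is $(\sum_uA_u)\otimes\bar C$, which is bounded by the first term. For the rest, apply \eqref{eq:bern} to the Hermitian dilations of $A_v\otimes(C_u-\bar C)$. Centering does not increase $\s{v}$. So $\sigma\le2q^7n^{-1/4}\s{v}(C_1,\dots,C_{\bk})$, and we may take $R=4q^7\max_u\|C_u\|$. The choice $t=(\sigma+R)\log^2n$ proves \eqref{eq:oneside}.

Now let $C_u=\sum_vW_{uv}A'_{\alpha'(v)}$, so that the matrix in the lemma is $\sum_uA_{\alpha(u)}\otimes C_u$. We bound the three quantities in \eqref{eq:oneside} by applying the same inequality to $A'$ and $\alpha'$. For $\sum_uC_u$, the coefficients are the column sums of $W$. For the two concatenations of the $C_u$, they are the columns of $W$, written as row or column vectors. For a single $C_u$, they are the entries of row $u$. Therefore, w.o.p.,
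\begin{align*}
\Big\|\sum_uC_u\Big\|&\le\Gamma\big(n^{-1/2}|\one^\top W\one|+n^{-1/4}\|W^\top\one\|+\|W^\top\one\|_\infty\big),\\
\s{v}(C_1,\dots,C_{\bk})&\le\Gamma\big(n^{-1/2}\|W\one\|+n^{-1/4}\|W\|_F+\max_v\|We_v\|\big),\\
\max_u\|C_u\|&\le\Gamma\big(n^{-1/2}\|W\one\|_\infty+n^{-1/4}\max_u\|W^\top e_u\|+\|W\|_\infty\big).
\end{align*}
Condition on $\alpha'$ and substitute these bounds into \eqref{eq:oneside}. Each of the nine resulting terms is at most $\Gamma^2\Lambda(W)$.
\end{proof}

\subsubsection{Completion of the proof}

Take $J=\lceil8/\eps\rceil$, so that $q^{14}\le Cn^{7\eps/8}$, and take $\bk=\lfloor n/4\rfloor\ge mk$. Draw a uniform labeled placement. Renumber its used rows and its used columns by rank, to obtain injections $\hat\sigma_\ell,\hat\tau_\ell:[k]\to[\bk]$. Draw independent uniform permutations $\alpha,\alpha'$ of $[\bk]$, and set
\[
W^0=\sum_\ell P_{\hat\sigma_\ell}M_\ell P_{\hat\tau_\ell}^\top,\qquad W=P_\alpha W^0P_{\alpha'}^\top .
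\]
Let $\pi$ be the ordering given by the relative orders of the values of $\alpha\hat\sigma_\ell$ and $\alpha'\hat\tau_\ell$.

If $s,t$ are independent uniform increasing maps, then $s\alpha$ and $t\alpha'$ are independent uniform injections. The law of a uniform labeled placement is invariant under row and column permutations. So $(s\alpha\hat\sigma_\ell,t\alpha'\hat\tau_\ell)_{\ell\in[m]}$ is again a uniform labeled placement, and its ordering is $\pi$ because $s$ and $t$ are increasing. It follows that $\pi$ is uniform and that, given $\pi$, the matrix $P_sWP_t^\top$ is the signal of the model with templates $\calM^\pi$. Note that $\pi$ is independent of $s$, $t$ and the codes.

\paragraph{Part 1.} By Lemmas~\ref{lem:share} and~\ref{lem:norm}, w.o.p.
\[
\|T(W)\|\le Cq^{14}\Lambda(\calM)\log^5n\le Cn^{-\eps/8}\log^5n\le\mu .
\]
Let $\mathcal{G}_n$ be the set of orderings $\pi$ with $\P(\|T(W)\|>\mu\mid\pi)\le1/n$. By Markov's inequality, it contains at least a $1-1/n$ fraction of all orderings. For $\pi_n\in\mathcal{G}_n$, apply Lemma~\ref{lem:reduction} to the conditional law of $W$ given $\pi=\pi_n$.

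\paragraph{Part 2.} Let $\bar\calM$ be the family of constant templates $\|M_\ell\|_\infty\one\one^\top$. By \eqref{eq:nonneg}, $\Lambda(\bar\calM)$ equals the left side of \eqref{eq:envelope}, since the row-sum term is at most the geometric mean of the other two. Let $\bar W$ be the matrix constructed above from $\bar\calM$. Then $\|T(\bar W)\|\le\mu$ w.o.p.

Let $W'$ be obtained by writing each $M_\ell$, in its given order, on the block $\alpha\hat\sigma_\ell([k])\times\alpha'\hat\tau_\ell([k])$. Then $P_sW'P_t^\top$ is the signal of the model with templates $\calM$. We have $|W'|\le\bar W$ entrywise, and the codes are nonnegative. Hence $\|T(W')\|\le\|T(\bar W)\|$, and Lemma~\ref{lem:reduction} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lowerexp}}

Let $\delta=n^{-\eps/2}$. The family $\calM/\delta$ has entries in $[0,1]$ and satisfies the relevant hypothesis of Theorem~\ref{thm:lower} with $\eps/2$. It therefore suffices to find a kernel that maps $\calN(w,1)$ to $\calP_{\delta w}$, with total variation error $O(n^{-4})$ uniformly in $w\in[0,1]$, and that can be built into a circuit. We use a Hermite expansion, in the spirit of \cite{LBP25}.

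Write $e^{\theta F(y)-\psi(\theta)}=\sum_{j\ge0}\theta^ja_j(y)$. Each $a_j$ is a polynomial in $F$. By Cauchy's estimate, $|a_j|\le Cr^{-j}e^{r|F|}$ for a small fixed $r>0$ for which $e^{r|F|}$ is integrable. Also $a_0=1$, and $\int a_j\,\mathrm{d}\calP_0=0$ for $j\ge1$. Let $D=\lceil8/\eps\rceil$, let $\mathrm{He}_j$ be the monic Hermite polynomials, and define
\[
f(x,y)\triangleq\sum_{j<D}\delta^j\,\mathrm{He}_j(x)\,a_j(y).
\]
If $x\sim\calN(w,1)$, then $\E\,\mathrm{He}_j(x)=w^j$. So $\E f(x,\cdot)$ is within $O(\delta^D)=O(n^{-4})$ of the density of $\calP_{\delta w}$ in $L^1(\calP_0)$.

Let $\hat x$ be $x$ rounded to $\lceil4\log_2n\rceil$ binary places and clipped to $[-\log^2n,\log^2n]$. Replacing $x$ by $\hat x$ adds $O(n^{-4})$ to the error. The function $f(\hat x,\cdot)$ integrates to one. It is positive wherever $|F|\le\log^2n$, since there it equals $1+o(1)$. As $F$ has exponential tails, the negative part of $f(\hat x,\cdot)$ has mass $n^{-\omega(1)}$. The kernel outputs a sample from its normalized positive part.

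Apply the kernel independently to all $n^2$ entries. The total error is $O(n^{-2})$ under either hypothesis. Since $\hat x$ takes polynomially many values, we can draw the output for each entry and each value in advance, and fix these draws by averaging. An efficient test for the exponential-family model then gives one for the mean-shift model, with the same risk up to $o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

All templates have $\|M_\ell\|_\infty=\Theta(\lambda)$, where $\lambda=\sqrt{\calE}/k$. The squares of the fourth and sixth terms of \eqref{eq:Lambda} are $\Theta(m\calE/n)$ and $\Theta(\calE/k^2)$. The third term is $O(k\lambda/\sqrt n)$, which is dominated by the fourth. The fifth is $O(\sqrt k\lambda/n^{1/4})$, which is dominated by the geometric mean of the fourth and sixth.

In the second row of the table, the first two terms vanish. In the third row, the first term vanishes and $\sum_\ell\|M_\ell\one\|^2=\Theta(mk\calE)$. In the first row, $\one^\top M_\ell\one\ge\|M_\ell\|_F^2/\|M_\ell\|_\infty\ge ck^2\lambda$. So in that row both \eqref{eq:nonneg} and the left side of \eqref{eq:envelope} are $\Theta(mk^2\lambda/n\vee\lambda)$.

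In all three cases $\Lambda(\calM)^2=\Theta(\calE/\calE^\star)$, and Theorems~\ref{thm:upper}--\ref{thm:lowerexp} apply. \qed

\subsection{Proof of Theorem~\ref{thm:tiles}}

Let $\lambda=\|H\|_\infty=\Theta(\sqrt{\calE}/k)$, and let the signs be independent and uniform.

\subsubsection{Upper bound}

If $\calE_b^\star=k^2\wedge n$, use Theorem~\ref{thm:upper}. Otherwise $k\ge\sqrt n$, and we use a coarse matched filter. Put $w=b\lceil\sqrt k\log n/b\rceil$ and $g=\lfloor k/w\rfloor$. Either $w=b$, or $w\le2\sqrt k\log n=o(k)$. For $a\in[g]$, let $U_a$ be the set of integers in $((a-1)w,aw]$, and let $V_a$ be the set of integers in $((a-1)wn/k,awn/k]$. Let $\Theta_{aa'}$ be the sum of $M$ over $U_a\times U_{a'}$. The test rejects if
\[
\sum_{a,a'}\Theta_{aa'}\sum_{(i,j)\in V_a\times V_{a'}}\s{X}_{ij}\ge\frac14\|\Theta\|_F^2 .
\]
Given the signs and the placement, the left side is Gaussian with standard deviation at most $(2wn/k)\|\Theta\|_F$. Its mean is zero under $\calH_0$. Under $\calH_1$ its mean is $\langle\Theta,\tilde\Theta\rangle$, where $\tilde\Theta_{aa'}$ is the sum of $M$ over the rectangle $s^{-1}(V_a)\times t^{-1}(V_{a'})$.

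The tiles covered by the rectangles $U_a\times U_{a'}$ carry a $1-o(1)$ fraction of the total mass of $H$, which is at least $c\lambda k^2$. By Cauchy--Schwarz, $\E\|\Theta\|_F^2\ge c\lambda^2k^2b^2$. If $w=b$, then $\|\Theta\|_F$ does not depend on the signs. Otherwise the $\Theta_{aa'}$ are independent Rademacher sums with variances at most $\lambda^2b^2w^2$, so
\[
\Var\|\Theta\|_F^2\le2g^2\lambda^4b^4w^4=o(\lambda^4k^4b^4).
\]
In both cases $\|\Theta\|_F\ge c\lambda kb$ with probability $1-o(1)$.

The number of planted rows in an initial segment of $[n]$ is hypergeometric, with variance at most $k$. Hence $\E|U_a\,\triangle\,s^{-1}(V_a)|\le C\sqrt k\le Cw/\log n$, and likewise for $t$. The rectangles defining $\Theta_{aa'}$ and $\tilde\Theta_{aa'}$ thus differ in at most $Cw^2/\log n$ entries in expectation. Each tile has $b^2$ entries, so averaging over the signs gives
\[
\E\|\Theta-\tilde\Theta\|_F^2\le g^2\lambda^2b^2\cdot\frac{Cw^2}{\log n}\le\frac{C\lambda^2k^2b^2}{\log n}.
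\]
With probability $1-o(1)$, therefore, $\langle\Theta,\tilde\Theta\rangle\ge\|\Theta\|_F^2/2$. The threshold is then separated from both means by at least
\[
\frac{c\lambda k^2b}{wn}\ge\frac{c\lambda k^{3/2}(b\wedge\sqrt k)}{n\log n}\ge\frac{c\sqrt{\calE/\calE_b^\star}}{\log n}\to\infty
\]
standard deviations. The risk averaged over the signs is $o(1)$, and Markov's inequality gives the claim.

\subsubsection{Lower bound}

Use the code with $\bk=k$ and $J=\lceil16/\eps\rceil$. The matrix $T(M)$ is a Rademacher series with one coefficient for each tile $U\times U'$. This coefficient is nonnegative and entrywise at most $\lambda A_U\otimes A'_{U'}$. By Proposition~\ref{prop:code}, w.o.p.\ the value $\sigma$ of $\s{v}$ on the list of coefficients satisfies $\sigma\le\lambda q^{14}\beta(b)\beta(k)$.

A Rademacher series of $d_1\times d_2$ matrices has norm greater than $t$ with probability at most $(d_1+d_2)e^{-t^2/(2\sigma^2)}$ \cite[Theorem~1.5]{Tro12}. Moreover,
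\[
\lambda\beta(b)\beta(k)\le4\lambda\max\Big\{1,\ \frac k{\sqrt n},\ \frac{k^{3/2}(b\wedge\sqrt k)}{n}\Big\}\le C\sqrt{\calE/\calE_b^\star}\le Cn^{-\eps/2}.
\]
Hence w.o.p.\ $\|T(M)\|\le Cn^{7\eps/16-\eps/2}\log n\le\mu$. By Markov's inequality, for all but a $1/n$ fraction of the sign patterns, this bound fails with probability at most $1/n$ over the codes. For these patterns, Lemma~\ref{lem:reduction} applies with $W=M$. \qed

\section{Conclusion and Future Directions}

Under the partite hypergraphic planted clique conjecture, and for $mk=o(n)$, one explicit norm gives the computational detection threshold of every template family in almost every ordering, up to subpolynomial factors. For nonnegative non-spiky templates it gives the threshold in every ordering. A linear-time test attains it without knowing the templates. For tiled templates, the same reduction shows how much a structured ordering helps.

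Several questions remain. The main one is the threshold for every ordering of a general template. Lemma~\ref{lem:reduction} gives a sufficient condition for hardness of any fixed template, but we do not know that it is tight beyond the cases treated here. Our hypergraphs have order $O(1/\eps)$ because the random walk of planted rows is encoded at that many scales, and it would be valuable to reduce from planted clique in graphs instead. Closing the subpolynomial window, and finding the computational threshold for recovering the placement, are also left open.

\end{document}
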